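# Symmetric Chamfer-Linkage Has Worst-Case Height $n^{\Theta(1/\log\log n)}$ in Fixed Dimension $d\ge2$ with Polynomial Aspect Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Chamfer-linkage is a recently proposed family of linkage functions for Hierarchical Agglomerative Clustering (HAC), motivated in part by the goal of producing balanced dendrograms. In experiments, its symmetric variant gives the shallowest dendrograms overall, usually of height close to $\log_2 n$.

In this paper, we determine how far this observation can be turned into a guarantee. In every fixed dimension $d\ge 2$, for $n$ points of polynomial aspect ratio, the worst-case height of symmetric Chamfer-linkage is $n^{\Theta(1/\log\log n)}$. The lower bound is a planar point set on which every run is this tall, even if each merge may be chosen within a fixed constant factor of the cheapest. The polylogarithmic height bounds known for centroid and Ward's linkage therefore fail for symmetric Chamfer-linkage. The upper bound, which also holds for constant-factor approximate runs, separates it from the asymmetric variants, whose height can be $n-1$ on the line.

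## 1 Introduction

Hierarchical Agglomerative Clustering (HAC) builds a binary tree over a point set, the *dendrogram*, by repeatedly joining the two clusters that are closest under a linkage function. The height of this tree is a basic measure of its shape. Tall dendrograms signal chaining, and several fast HAC algorithms have running time or parallel depth that scales with the height [2, 3].

Gowda et al. [6] recently introduced linkage functions based on the Chamfer distance
$$\mathtt{Ch}(A,B)=\sum_{a\in A}\min_{b\in B}\|a-b\|.$$
These include $\mathtt{Ch}$ itself, the normalized variant $\mathtt{Ch}_N(A,B)=\mathtt{Ch}(A,B)/|A|$, and the symmetric variant
$$\mathtt{Ch}_S(A,B)=\mathtt{Ch}(A,B)+\mathtt{Ch}(B,A).$$
Balance is one of their design goals, and $\mathtt{Ch}_S$ does best by this measure. On 17 of the 18 datasets for which they report heights, with up to 131,600 points, its height is between 11 and 21. The heights for $\mathtt{Ch}$ and $\mathtt{Ch}_N$ reach 644 and 20,385. They suggest that symmetry favors merges between clusters of similar size, but prove no height bound.

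There is good reason to expect one. Bateni et al. [2] showed that centroid and Ward's linkage have polylogarithmic height in fixed dimension when the aspect ratio is polynomial, and $\mathtt{Ch}_S$ is usually at least as shallow as both in the experiments. This leads to our question:

> ***How balanced is symmetric Chamfer-linkage in the worst case?***

**Lower Bound.** We construct planar point sets of polynomial aspect ratio on which $\mathtt{Ch}_S$ has height $n^{\Omega(1/\log\log n)}$. This holds for every tie-breaking rule and every fixed approximation factor.

The difficulty is that two clusters are cheap to merge only if each passes near the bulk of the other. A long chain therefore needs many clusters that run through the same region without having merged. We keep them apart by giving each a small random set of heavy points, its *signature*, which the wrong partners fail to cover. After the merge cost grows by a polylogarithmic factor, a signature becomes negligible and a heavier one takes over.

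**Upper Bound.** We show that this mechanism is optimal in fixed dimension. While the merge cost grows by a small power of $\log n$, the number of overlapping clusters grows by at most a constant factor, up to a lower-order additive term. With polynomial aspect ratio there are only $O(\log n/\log\log n)$ such periods.

In summary, for inputs of polynomial aspect ratio and any fixed approximation factor:

- Symmetric Chamfer-linkage has height $n^{O(1/\log\log n)}$ in every fixed dimension (Theorem 1).
- This cannot be improved, apart from the constant in the exponent, even in the plane (Theorem 2).

## 2 Preliminaries

**HAC.** The *cost* of two disjoint sets $A,B$ is $\mathtt{Ch}_S(A,B)$. For $c\ge1$, a *$c$-approximate run* on $P\subset\mathbb R^d$ starts from singletons. It repeatedly merges two clusters whose cost is at most $c$ times the current minimum, until one cluster remains. Exact HAC is the case $c=1$.

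Throughout, $c$ and $d$ are fixed, and hidden constants may depend on them. Logarithms are base 2.

**Definition 1.** The *aspect ratio* of a finite set of distinct points is its largest pairwise distance divided by its smallest. The set is *$N$-bounded* if both its size and its aspect ratio are at most $N$.

**Asymmetric variants.** The usual chaining example for single-linkage also applies to $\mathtt{Ch}$ and $\mathtt{Ch}_N$.

**Observation 1.** *Exact HAC with $\mathtt{Ch}$ or $\mathtt{Ch}_N$ has height $n-1$ on some $n$ points on a line with aspect ratio at most $2n$.*

Take $x_1<\dots<x_n$ with consecutive gaps $1<g_1<\dots<g_{n-1}<2$. Suppose $\{x_1,\dots,x_j\}$ is a cluster and the other points are singletons. Merging $x_{j+1}$ into this cluster has value $g_j$, and every other pair of clusters is farther apart.

## 3 Subpolynomial Upper Bound

Fix a $c$-approximate run on an $N$-bounded set $P\subset\mathbb R^d$, scaled so that its distances lie in $[1,N]$. Assume $N$ is large, and put
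$$\beta=(\log N)^{1/(2d)},\qquad \theta_k=\beta^k .$$

Let $\mathcal C_k$ be the clustering just before the first merge of cost greater than $\theta_k$, or $\{P\}$ if there is no such merge. Any two clusters of $\mathcal C_k$ have cost greater than $\theta_k/c$. The merges between $\mathcal C_k$ and $\mathcal C_{k+1}$ form *epoch $k$*, and each costs at most $\theta_{k+1}$.

All costs lie in $[2,N^2]$. Hence $\mathcal C_0$ consists of singletons, and there are $O(\log N/\log\log N)$ epochs.

We first count clusters that have few points.

**Lemma 1.** *There is $F=2^{O(\sqrt{\log N})}$ such that, for all $k$ and $r>0$, a ball of radius $10r$ contains at most $F$ clusters of $\mathcal C_k$ of size at most $2\theta_{k+1}/r$.*

*Proof.* Cover the ball by $O(\beta^d)$ grid cells of diameter $r/(4c\beta)$. Two such clusters meeting exactly the same cells would have cost at most $(4\theta_{k+1}/r)\cdot r/(4c\beta)=\theta_k/c$. So different clusters meet different sets of cells. ∎

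For $A\in\mathcal C_k$, define its *reach* by $u(A)=\operatorname{diam}(A)+\theta_{k+1}/|A|$. Put $p=d+1$. For a union $Z$ of clusters of $\mathcal C_k$, let $\Phi(Z)$ be the sum of $u(A)^p$ over these clusters. The next lemma is where symmetry is used.

**Lemma 2.** *Every cluster $Z$ present during epoch $k$ satisfies $\operatorname{diam}(Z)\le\kappa\,\Phi(Z)^{1/p}$, where $\kappa=2/(1-2^{-1/p})$.*

*Proof.* We use induction over the merges. The claim is clear for $Z\in\mathcal C_k$. Otherwise $Z$ is formed from $X$ and $Y$, with $\Phi(X)\le\Phi(Z)/2$, say.

Each $A\in\mathcal C_k$ inside $Y$ has $\mathtt{Ch}(A,X)\le\theta_{k+1}$. So some point of $A$ is within $\theta_{k+1}/|A|$ of $X$, and every point of $A$ is within $u(A)\le\Phi(Z)^{1/p}$ of $X$. Therefore
$$\operatorname{diam}(Z)\le\kappa(\Phi(Z)/2)^{1/p}+2\Phi(Z)^{1/p}=\kappa\,\Phi(Z)^{1/p}.\qquad∎$$

Define the *overlap* $H_k$ as the maximum, over all $r>0$ and all balls of radius $r$, of the number of clusters of $\mathcal C_k$ that meet the ball and have diameter in $[r,2r]$. Thus $H_0=0$.

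**Lemma 3.** $H_{k+1}=O(H_k+F)$.

*Proof.* A ball of radius $x$ meets $O(H_k+F)$ clusters $A\in\mathcal C_k$ with $u(A)\in[x,2x]$. Indeed, $O(H_k)$ of them have diameter at least $x/2$. The others have size at most $2\theta_{k+1}/x$, so Lemma 1 applies.

Now consider the clusters of $\mathcal C_{k+1}$ with diameter in $[r,2r]$ that meet a given ball of radius $r$. They lie in a ball of radius $3r$. By Lemma 1, at most $F$ of them contain a cluster of $\mathcal C_k$ of size at most $\theta_{k+1}/r$.

The others are unions of clusters of reach at most $3r$. Summing over $x=2r,r,r/2,\dots$, their total $\Phi$ is at most
$$\sum_x O\big((r/x)^d(H_k+F)\big)\,x^{d+1}=O(H_k+F)\,r^{d+1}.$$
By Lemma 2, each of them has $\Phi\ge(r/\kappa)^{d+1}$. ∎

It remains to pass from overlap to height. As in [2], we group the merges along a path by cost and by cluster size.

**Theorem 1.** *For fixed $d$ and $c$, every $c$-approximate run of symmetric Chamfer-linkage on an $N$-bounded subset of $\mathbb R^d$ has height $N^{O(1/\log\log N)}$.*

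*Proof.* By Lemma 3, $H:=F+\max_kH_k=2^{O(\log N/\log\log N)}$. Group the merges on a leaf-to-root path by their epoch and by $\lfloor\log|Z|\rfloor$, where $Z$ is the cluster formed. There are $O(\log^2N)$ groups.

Consider a group in epoch $k$. Let $X$ be the result of its first merge, and let $B_1,\dots,B_g$ be the clusters added by its later merges. Then $|B_i|\le|X|$ and $\mathtt{Ch}(X,B_i)\le\theta_{k+1}$ for all $i$.

Put $r=\theta_{k+1}/|X|$. By averaging, some $x\in X$ has $\sum_i\operatorname{dist}(x,B_i)\le gr$. So at least $g/2$ distinct clusters of $\mathcal C_k$, each of size at most $\theta_{k+1}/r$, meet the ball of radius $2r$ about $x$.

At most $F$ of these clusters have diameter at most $2r$. The remaining diameters fall into $O(\log N)$ dyadic ranges, each accounting for at most $H_k$ clusters. Hence $g=O(H\log N)$, and the height is $O(H\log^3N)$. ∎

## 4 Matching Lower Bound in the Plane

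Let $h$ be sufficiently large in terms of $c$, and put $\ell=\lceil\log h\rceil$. We construct a $2^{O(\ell\log\ell)}$-bounded instance of height at least $h-1$.

We design the dendrogram from the top down. First we specify clusters that will form a long chain. We split them, using random signatures, until the pieces are so small that few overlap. Finally we realize each piece by actual points.

### 4.1 Forcing a Hierarchy

We work with *sites*, which are points with positive weights. In $\mathtt{Ch}(A,B)$, the term for a site of $A$ is multiplied by its weight. We remove the weights at the end.

A *plan* is a rooted tree whose leaves are the sites. Each internal node $v$ has at least two children and a threshold $\tau(v)$, and thresholds do not decrease toward the root. We identify a node with its set of sites. A *block of $v$* is the union of a nonempty proper subset of the children of $v$. Its threshold is $\tau(v)$.

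**Lemma 4.** *Suppose that a plan satisfies the following conditions.*

- **(a)** *Disjoint blocks of the same node $v$ have cost at most $\tau(v)$.*
- **(b)** *Disjoint blocks of different nodes $v,v'$ have cost greater than $c\min\{\tau(v),\tau(v')\}$.*

*Then every node occurs as a cluster in every $c$-approximate run.*

*Proof.* We show inductively that all clusters are blocks until the run ends. Suppose a current cluster is a block of $v$. Choose a minimal node $v'\subseteq v$ that has a current cluster as a block.

All current clusters meeting $v'$ are then blocks of $v'$, and there are at least two of them. By (a), the minimum cost is at most $\tau(v')\le\tau(v)$. By (b), the next merge must therefore join two blocks of the same node. In particular, a cluster inside a node cannot merge outside that node until it equals the node. ∎

### 4.2 Tasks and Splits

A *terminal* is a marked location in the plane. A *task* is a pair $(S,T)$ of disjoint sets of terminals with $S\ne\emptyset$. It *holds* $S$ and *visits* $T$. The corresponding cluster will have a heavy site at each held terminal and light sites near each visited terminal.

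A *split* chooses partitions $S=S_1\sqcup S_2$ and $T=T_1\sqcup T_2$, and sets $\Sigma_1,\Sigma_2$ of new terminals. Its children are the tasks
$$(S_1\cup\Sigma_1,\;T_1\cup S_2\cup\Sigma_2)\qquad\text{and}\qquad(S_2\cup\Sigma_2,\;T_2\cup S_1\cup\Sigma_1).$$
Thus each child visits everything that its sibling holds.

We use the parameters
$$m=\ell^2,\qquad\mu=\ell^4,\qquad L=\ell^{100},\qquad r_j=L^{-j},\qquad\eta=h^{-12}.$$
We will always have $|\Sigma_i|\le m$, initial tasks will have five terminals, and the total depth of splitting will be $O(\ell)$. Two facts therefore hold inductively throughout.

- Each task has at most $5+O(m\ell)\le\mu$ terminals.
- Among tasks none of which descends from another, each terminal occurs $O(\ell)$ times. This is because a terminal is held along only one downward path, and a visit passes to only one child.

**Initial tasks.** Choose *anchors* $p_1,q_1,\dots,p_{h+2},q_{h+2}$ independently and uniformly in $[0,1]^2$. The initial tasks come in $h$ groups.

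- Group 1 has one task. It holds terminals at $p_1,q_1$ and visits terminals at $p_2,q_2,q_3$.
- For $2\le k\le h$, group $k$ has one task for each anchor $z$ of index less than $k$. This task holds terminals at $p_k,q_k$ and visits terminals at $p_{k+1},q_{k+2},z$.

There are at most $h^2$ initial tasks, and each has its own five terminals. The terminal of the $i$th task "at $z$" is placed at $z+(i\eta/h^2,0)$, and we say that the task *involves* $z$.

**Shortening.** Fix a square grid. A *walk* is a sequence of cells in which consecutive cells touch, possibly at a corner. Its length is its number of steps. A task *follows* a walk if its held terminals lie in the first cell and its visited terminals lie on the walk.

Let $K\ge12$, and suppose a task follows a walk of length $\lambda>3$. Cut the walk into $\min\{K,\lambda\}$ consecutive segments $I_0,I_1,\dots$ of lengths between $1$ and $\lceil\lambda/K\rceil$. Let $Q_i$ be the first cell of $I_i$, and let $I_{-1}$ be empty. We split off one task per segment.

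Before split $i$, the remaining task holds terminals only in $Q_i$. The first child keeps them all and takes every visited terminal on $I_{i-1}$ or $I_i$. The second child takes the other visited terminals and becomes the new remainder. We require $\Sigma_1\subset Q_i$ and $\emptyset\ne\Sigma_2\subset Q_{i+1}$. The last remainder serves the last segment.

The task for $I_i$ follows the walk that goes backward along $I_{i-1}$ and then forward along $I_{i-1}$ and $I_i$. The new walks have length at most $\max\{3,6\lambda/K\}$, and together they use each old step at most three times. Repeating this round gives the following.

**Observation 2.** *Starting from walks of length at most $\lambda$, where $\lambda\ge1$, all walks have length at most 3 after $g\le1+\log_{K/6}\lambda$ rounds. This takes depth at most $Kg$ and produces at most $3^g\lambda$ tasks per starting walk. A cell incident with $b$ steps of the starting walks serves as some $Q_i$ at most $3^gb$ times.*

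### 4.3 The Random Stages

A *$j$-cell* is a half-open cell of the grid $r_j\mathbb Z^2$. Let $J$ be least with $L^J\ge h^{60}$, so $J=O(\ell/\log\ell)$. The initial tasks are the outputs of stage 0. For $j=1,\dots,J$, stage $j$ processes each output of stage $j-1$ as follows.

1. Repeatedly halve the set of $j$-cells containing held terminals, splitting $S$ accordingly and passing $T$ to the first child. Stop when each task holds terminals in only one $j$-cell.
2. Give each resulting task a walk that starts in that cell and goes in turn to every $j$-cell containing a terminal of the input task. Each leg runs first horizontally and then vertically.
3. Shorten these walks to length at most 3, using $K=6\cdot3^{10}$.

In every split, $\Sigma_i$ consists of $m$ independent uniform points of one $j$-cell. In step 1 this is any cell meeting $S_i$, chosen by a fixed rule. In step 3 it is the cell prescribed by shortening. We call $\Sigma_i$ the *signature* of the corresponding child.

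The *frame* of an output of stage $j$ is the smallest rectangle of $j$-cells containing its terminals. Its sides are at most $4r_j$, and it contains the terminals of all descendants.

The walks in step 2 have length at most $8L\mu$, so $3^g=O((L\mu)^{0.1})$ in Observation 2. Each stage therefore has depth $O(\log\ell)$, and each input produces at most
$$\mu\cdot O((L\mu)^{1.1})\le L^{1.2}\tag{1}$$
outputs. Since the area of a cell falls by $L^2$ per stage, the descendants of a task become sparse.

**Lemma 5.** *With probability $1-o(1)$, all of the following hold.*

1. *Every $J$-cell contains at most $2L^2$ terminals.*
2. *If an initial task does not involve an anchor $z$, then $z$ is at distance at least $h^{-8}$ from the frames of all stage-$J$ outputs descending from that task.*
3. *Every signature from stage $j$ contains two points at distance at least $r_j/10$.*
4. *Let $A$ be created by a split in stage $j\le J-5$. Let $B$ be created in stage $j-1$ or $j$ and be incomparable with the parent of $A$ in the splitting forest. Then some point of the signature of $A$ is at distance at least $r_{j+4}$ from the frames of all stage-$(j+4)$ outputs descending from $B$.*

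*Proof.* A task can be addressed by its initial ancestor and a binary string of length $O(\ell)$. So there are $h^{O(1)}$ possible addresses, and also $h^{O(1)}$ relevant cells.

*Item 1.* Let $U_j$ be the maximum number of terminals in a $j$-cell before stage $j$. Let $V_j$ be the maximum number created in a $j$-cell during stage $j$.

A leg through a cell $Q$ has an end in the row or column of $Q$, within $4L$ cells. Those cells contain $O(LU_j)$ old terminals. Each belongs to $O(\ell)$ inputs, and each input gives at most $\mu$ walks, with at most two legs per walk ending in that terminal's cell. So $Q$ is incident with $O(LU_j\ell\mu)$ steps.

By Observation 2, step 3 creates $O(m(L\mu)^{0.1}LU_j\ell\mu)$ terminals in $Q$. Step 1 creates $O(m\mu\ell U_j)$. Thus
$$V_j\le L^{1.2}U_j.\tag{2}$$

A sum $X$ of independent indicators with mean at most $E$ satisfies $\Pr[X\ge2E+\ell^2]\le2^{-\ell^2}$, by Markov's inequality applied to $2^X$. The cells sampled in stage $i$ are determined by the earlier stages. So, with high probability, for all $i<j$ every $j$-cell contains at most $2V_iL^{-2(j-i)}+\ell^2$ terminals from stage $i$. With high probability the anchors are also $3\eta$ apart, in which case the initial terminals are $h^{-14}$ apart.

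On these events, we show by induction that $V_j\le\max\{L^2,h^{30}L^{-j/2}\}$. If $L^j\le h^{15}$, this follows from the total count $2mh^2L^{1.2j}$ given by (1). Otherwise each $j$-cell has at most one initial terminal, and
$$U_j\le1+J\ell^2+2\sum_{i<j}V_iL^{-2(j-i)}\le2\ell^3+3h^{30}L^{-j/2-3/2}.$$
Now (2) completes the induction. At $j=J$ we obtain $U_J+V_J\le2L^2$.

*Item 2.* Let $j$ be largest with $r_j\ge h^{-8}$. By (1), the $r_j$-neighborhoods of the task's stage-$j$ frames have total area at most $36L^{1.2j}r_j^2\le36(Lh^{-8})^{0.8}=o(h^{-3})$. They are independent of $z$, and there are $O(h^3)$ pairs to consider.

*Item 3.* The probability that all points of a signature are within $r_j/10$ of its first point is at most $(\pi/100)^{m-1}$.

*Item 4.* By (1), there are at most $L^{7.2}$ frames in question. Their $r_{j+4}$-neighborhoods have total area at most $36L^{7.2}r_{j+4}^2\le r_j^2/2$. Given the cell from which it is drawn, the signature of $A$ is independent of these frames. The failure probability is therefore at most $2^{-m}$ for each pair of addresses. ∎

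Fix an outcome satisfying Lemma 5.

### 4.4 The Last Stage

One more stage, which is deterministic, reduces the crowding to $O(\ell)$ and leaves each task holding one terminal.

Put $s=r_J/(2L)$. By Lemma 5(1), we may move the terminals within their $J$-cells to distinct points of $s\mathbb Z^2$. Each moves less than $2r_J$. Next, repeatedly halve the held set of each task, adding no new terminals, until it is a singleton.

List the terminals of each resulting task, starting with the held one, and call consecutive pairs *links*. Links have length at most $6r_J$, and each terminal is an end of $O(\ell)$ links. Each link therefore has $O(L^2\ell)$ other links within distance $20r_J$. Greedily label the links from $\{1,\dots,L^3-1\}$ so that links within this distance have different labels.

Now use the grid of side $r_*=s/L^3$. In cell coordinates, terminals lie at multiples of $L^3$. Route a link from $x$ to $y$ with label $a$ diagonally to $x+(a,a)$, then horizontally and vertically to $y+(a,a)$, and then diagonally to $y$. The route stays inside the stage-$J$ frame.

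Routes that meet have different labels. So a cell meets at most one horizontal part, at most one vertical part, and only diagonals belonging to a single terminal. Concatenating the routes of each task gives walks of length $\ell^{O(1)}$, with $O(\ell)$ steps in total incident with each cell.

Shorten these walks using $K=\lceil\sqrt\ell\rceil$, $\Sigma_1=\emptyset$ and $|\Sigma_2|=1$. By Observation 2, this takes $O(1)$ rounds and depth $O(\sqrt\ell)$, and creates $O(\ell)$ terminals per cell. Place these at distinct unused points of $(r_*/\ell)\mathbb Z^2$ in their cells. Call the resulting tasks *final*, and put $\sigma=r_*/(10\ell)$.

**Observation 3.** *Each final task holds one terminal, visits between one and an absolute constant number of terminals, and lies in a square of side $4r_*$. Each $r_*$-cell contains $O(\ell)$ terminals. Distinct terminals are at least $10\sigma$ apart, and $r_J\le L^5\sigma$.*

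For the constant bound, note that such a square contains at most one old terminal, and each round gives a task at most three new ones.

**Times.** Assign each split a *time* in $\{1,\dots,D\}$, where $D=O(\ell)$, so that times strictly decrease from ancestors to descendants. Give each stage its own nonempty interval of times, with later stages receiving smaller times. Put $r(t)=r_j$ for times in stage $j$, and $r(t)=r_J$ for times in the last stage. Then $r(t)\le Lr(t-1)$.

### 4.5 Sites and Thresholds

Let $M$ be a sufficiently large integer constant, depending on $c$. Put
$$\alpha=1+M^{-2},\qquad\Lambda=\ell^3,\qquad\rho=L^{10}.$$
By Observation 3, we can greedily color the final tasks with colors $1,\dots,\chi$, where $4\le\chi=O(\ell)$, so that tasks of equal color have held terminals at least $M^3r_*$ apart. In particular, final tasks that share a terminal have different colors.

Each final task will receive one *trail* of sites at each of its terminals. Let $\Theta$ be $\Lambda^{2\chi+1}$ times the number of trails, and let $\nu$ be the number of terminals. Define
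$$\tau_t=\Theta\rho^{2t},\qquad w(t)=\frac{\rho\,\tau_t}{r(t)},\qquad W=\frac{\Theta+\nu\,w(D)}{\eta\sigma}.$$
Note that $w(t-1)\le(L/\rho^2)\,w(t)$.

**Heavy sites.** Each held terminal $x$ is a site. Its weight $w_x$ is $w(t)$ if it was created at time $t$, and $W$ if it is initial. Initial terminals that are only visited are not sites.

**Trails.** Let $Z$ be a final task of color $k$, let $x$ be one of its terminals, and put $u_k=\Lambda^{\chi+k}$. Define a distance $\delta\le\sigma$ as follows.

- If $Z$ holds $x$, let $\delta=M^2u_kr_*/w_x$. This trail is the *own trail* of $x$.
- If another final task holds $x$, let $t$ be the time of the split at the lowest common ancestor of the two tasks. Let $\delta=\min\{\sigma,\tau_t/(4\mu w_x)\}$. We say this trail has *time $t$*.
- If no task holds $x$, let $\delta=\sigma$.

The trail lies on the ray from $x$ at angle $2\pi k/\chi$. Let $i_0\le0$ be largest with $\sigma\alpha^{i_0}\le\delta$. For $i_0\le i\le0$, place a site $y_i$ whose distance from $x$ and weight are
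$$R_i=\sigma\alpha^i,\qquad\omega_i=\Lambda^kM^i.$$
Place one more site $y_1$, the *port*, at distance $\sigma/(M\Lambda^\chi)$ beyond $y_0$, with weight $\omega_1=u_k$. Then
$$\omega_i\,\|y_i-y_{i-1}\|=\omega_{i-1}R_{i-1}/M\qquad(i_0<i\le1).\tag{3}$$

The trail lies at distances between $\delta/2$ and $\alpha\sigma$ from $x$, and weighs at most $2u_k$. So all trails together weigh at most $\Theta$. A trail site at distance $R$ from its terminal is at least $R/\chi$ from every other trail.

**The plan.** Its internal nodes are of three kinds.

*Base nodes.* Each trail has nodes $Y_i=\{y_{i_0},\dots,y_i\}$ for $i_0<i\le1$. The node $Y_i$ has children $Y_{i-1}$ and $y_i$, where $Y_{i_0}$ is the leaf $y_{i_0}$, and threshold $2\omega_{i-1}R_{i-1}/M$. The trails of a final task of color $k$ are the children of a *hub*, with threshold $Mu_kr_*$. The hub and the held terminal are the children of the final task, with threshold $2M^2u_kr_*$.

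*Middle nodes.* A task split at time $t$ has the two children of that split, and threshold $\tau_t$.

*Top nodes.* For $k\ge2$, the node $B_k$ has the initial tasks of group $k$ as children. Let $X_1$ be the task of group 1, and for $2\le k\le h$ let $X_k$ have children $X_{k-1}$ and $B_k$. For $k\ge2$, both $B_k$ and $X_k$ have threshold $h^3W\eta$.

Thresholds inside trails are at most $\sigma\Lambda^\chi$, and all base thresholds are at most $\Theta$. Thresholds do not decrease toward the root.

### 4.6 Correctness

**Lemma 6.** *The plan satisfies condition (a) of Lemma 4.*

*Proof.* **Base nodes.** At $Y_i$, the site $y_i$ contributes half the threshold, by (3). The other sites contribute at most
$$\sum_{a\ge1}\omega_{i-1}M^{1-a}\cdot aR_{i-1}M^{-2}\le\omega_{i-1}R_{i-1}/M.$$

A hub has weight $O(u_k)$, with an absolute constant, and its final task has diameter at most $7r_*$. The sites of the hub therefore contribute at most $Mu_kr_*$ to any cost within that task. This proves (a) for the hub. At the final task, the held terminal adds at most $M^2u_kr_*$, because of its own trail.

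**Middle nodes.** Consider a task split at time $t$. Its sites lie within $2\sigma$ of a frame from the previous stage, so its diameter is at most $7\min\{1,Lr(t)\}$. They are of three types.

- The trail sites contribute at most $7\Theta\le\tau_t/4$.
- The two children hold at most $\mu$ terminals. For each of these, the other child contains a trail of time $t$. Together they contribute at most $\tau_t/4$.
- All other sites are terminals created further down. At most $2^i$ splits below this one have time $t-i$, so these sites contribute at most
$$\sum_{i\ge1}2^i\cdot2m\cdot w(t)(L/\rho^2)^i\cdot7Lr(t)=O(mL^2\tau_t/\rho)\le\tau_t/4.$$

**Top nodes.** The sites other than the initial held terminals have total weight at most $W\eta$, so they contribute $O(W\eta)$.

Any two blocks of $B_k$ both involve $p_k$ and $q_k$. Also, $X_{k-1}$ involves $p_k$ and $q_k$, and $B_k$ involves every anchor of index less than $k$. In each case, every initial held terminal of either block is within $4\eta$ of the other block. The cost is $O(h^2W\eta)\le h^3W\eta$. ∎

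**Lemma 7.** *The plan satisfies condition (b) of Lemma 4.*

*Proof.* We first record a consequence of the choice of $\delta$. Let $x$ be a held terminal and let $t\ge0$. If a set $E$ of sites avoids $x$, its own trail, and all trails at $x$ of time at most $t$, then
$$w_x\operatorname{dist}(x,E)\ge\tfrac12\min\{w_x\sigma,\ \tau_{t+1}/(4\mu)\}.\tag{4}$$

Let $A$ and $B$ be disjoint blocks of different nodes. Call a block base, middle or top according to its node. A *trail block* is a block of some $Y_i$.

**Case 1: two trail blocks.** Suppose first that they lie in the same trail. Then the outer block is a singleton $y_i$, and the inner block has threshold at most $\tau(Y_{i-1})\le\tau(Y_i)/M$. By (3), the cost is at least $\tau(Y_i)/2$, which suffices.

Suppose they lie in different trails, of colors $k\le k'$ respectively. Let $(\omega,R)$ and $(\omega',R')$ be the parameters of their outermost sites, using those of $y_0$ in place of a port. The threshold of $A$ is at most $2\omega R/M$.

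- If the terminals differ or $R'\le R/2$, the outermost site of $A$ is at least $R/3$ from $B$. The cost is at least $\omega R/3$.
- Otherwise $k'>k$ and $R'>R/2$, which imply $\omega'=\Omega(\Lambda\omega)$. The cost is at least $\omega'R'/\chi\ge\omega R$.

**Case 2: no held terminal in either block, and not Case 1.** One block, say $B$, is a union of whole trails of a single final task, so it contains a port.

If $A$ is a trail block, the cost is at least $u_1\sigma/\chi>c\sigma\Lambda^\chi$. Otherwise $A$ is a union of whole trails of another final task. Let the colors be $k\le k'$, so that the smaller threshold is at most $2M^2u_kr_*$.

- If $k=k'$, the cost is at least $u_kM^3r_*/2$.
- If $k<k'$, the cost is at least $\Lambda u_k\sigma/\chi=\Omega(\ell)\,u_kr_*$.

Both bounds suffice.

**Case 3: at least one block is base, and some block contains a held terminal $x$.** We have $w_x\sigma\ge w(1)\sigma\ge\tau_1$. If the other block avoids the own trail of $x$, then (4) with $t=0$ gives cost at least $\tau_1/(8\mu)>c\Theta$.

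Otherwise the first block is $\{x\}$, since every other block containing $x$ contains its own trail. The second block is then a proper subset of the corresponding hub, so its threshold is at most $Mu_kr_*$. The only trail at $x$ in this hub is the own trail, so the cost is at least $M^2u_kr_*/2$.

**Case 4: two middle blocks.** Here $A$ and $B$ are tasks created at times $t\le t'$, say, and they are not siblings. Since times decrease down the tree, $B$ is incomparable with the parent of $A$.

Suppose $A$ was created after stage $J-5$, so that $r(t)\le L^9\sigma$. Any terminal $x$ held by $A$ has $w_x\sigma\ge w(t)\sigma\ge L\tau_t$. Its own trail and all its trails of time at most $t$ lie in the parent of $A$. So (4) gives cost greater than $c\tau_t$.

Otherwise $A$ was created in a stage $j\le J-5$, and $B$ in a stage $j'\le j$. Recall that terminals moved less than $2r_J$, and that sites lie within $2\sigma$ of their ancestors' frames.

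- If $j'\ge j-1$, Lemma 5(4) gives cost at least $w(t)r_{j+4}/2=\rho\tau_t/(2L^4)>c\tau_t$.
- If $j'\le j-2$, then $A$ descends from an output of stage $j'+1$, so its diameter is at most $7r_{j'}/L$. By Lemma 5(3), some point of the signature of $B$ is at least $r_{j'}/30$ from $A$. The cost is at least $\rho\tau_{t'}/30>c\tau_t$.

**Case 5: a middle block and a top block.** The top block contains an initial held terminal together with all trails at that terminal. The cost is at least $W\sigma>c\tau_D$.

**Case 6: two top blocks.** One block holds a terminal at an anchor that the other does not involve. There are three possibilities.

- The blocks come from groups $2\le j<k$. Group $j$ involves at most one of $p_k,q_k$.
- One is $X_j$ and the other comes from a group $k\ge j+2$. Then $X_j$ does not involve $p_k$.
- One is $X_{k-1}$ and the other is a proper part of group $k$. That part misses some anchor of index less than $k$.

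By Lemma 5(2), the cost is at least $Wh^{-8}/2=h^4W\eta/2>ch^3W\eta$. ∎

**Theorem 2.** *For every fixed $c\ge1$ and all sufficiently large $N$, there is an $N$-bounded set $P\subset\mathbb R^2$, with aspect ratio polynomial in $|P|$, on which every $c$-approximate run of symmetric Chamfer-linkage has height $N^{\Omega(1/\log\log N)}$.*

*Proof.* Carry out the construction with $2c$ in place of $c$. By Lemmas 4, 6 and 7, every $2c$-approximate run on the sites forms $X_1\subsetneq\dots\subsetneq X_h$. So it has height at least $h-1$.

Since $D,\chi=O(\ell)$ and $\rho,\Lambda=\ell^{O(1)}$, the quantities $\Theta$, $W$, $1/\sigma$ and all the values $1/\delta$ are $2^{O(\ell\log\ell)}$. Each trail thus has $O(\ell\log\ell)$ sites, and the sites have aspect ratio $2^{O(\ell\log\ell)}$.

Scaling all weights does not change the possible runs. Multiply them by a suitable power $M^{O(\ell\log\ell)}$, so that they become integers and their sum $n$ is at least the aspect ratio of the sites. Then $n=2^{O(\ell\log\ell)}$.

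Let $\delta_0$ be the minimum distance between sites. Replace a site of weight $w$ by $w$ equally spaced points on a segment of length $\delta_0/(10cn)$ starting at the site. A merge within one such clump costs at most $\delta_0/(10c)$, while a merge between different clumps costs at least $\delta_0$. So every $c$-approximate run first forms the clumps.

From then on, all costs are between $4/5$ and $6/5$ times their values for the sites. The rest of the run is therefore a $2c$-approximate run on the sites.

The resulting set has $n$ distinct points and aspect ratio $O(n^3)$. It is $2^{C\ell\log\ell}$-bounded for some constant $C$. Given $N$, take the largest $h$ with $2^{C\ell\log\ell}\le N$. Then $\log h=\Omega(\log N/\log\log N)$. ∎

## 5 Related Work on HAC

Chamfer-linkage and its variants are due to Gowda et al. [6], who gave quadratic and near-quadratic time algorithms and studied height experimentally. The Hausdorff distance, which takes the maximum of the nearest-point distances instead of their sum, was used earlier as a linkage by Basalto et al. [4].

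The closest work to ours is that of Bateni et al. [2]. For a class of *well-behaved* linkages that includes centroid and Ward's, they prove that every $c$-approximate run in $\mathbb R^d$ has height $\tilde O((cd)^{O(d)})$, assuming polynomial aspect ratio. They use this bound to obtain parallel algorithms. Theorem 2 shows that $\mathtt{Ch}_S$ lies outside their class, and that no extension of their height bound can include it. Height also governs the running time of classical algorithms for average-linkage on graphs [3].

Several of our tools have precedents. The phases and packing in Section 3 follow [2], and volume arguments for agglomerative clustering appear earlier in Ackermann et al. [1]. Our signatures are a geometric use of the idea behind superimposed codes [5]. Replacing a weighted point by a tight clump is standard.

## 6 Conclusion

We showed that, in each fixed dimension $d\ge2$, the worst-case height of symmetric Chamfer-linkage on $N$-bounded inputs is $N^{\Theta(1/\log\log N)}$. In this setting symmetry rules out the polynomial chains of the asymmetric variants, but it does not give the polylogarithmic guarantee of centroid and Ward's linkage.

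The lower bound is asymptotic and has large constants, so it is consistent with the small heights measured in [6]. We leave open the worst-case height on the line, its dependence on a growing dimension, and whether natural distributional assumptions give logarithmic height.
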